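# The Exact Anytime Curve of Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the error of Orthogonal Matching Pursuit (OMP) at *every* budget on Gaussian designs, when the numbers of samples, features and selected features grow proportionally. We first show that, at every finite size, the normalized residual correlations are Brownian particles run on a common clock. In the limit, the particles are absorbed at a moving barrier, and those absorbed determine the drift of the survivors. We prove that this free boundary problem has exactly one solution and that OMP converges to it. The solution gives the explained variance and the composition of the selected set at all budgets. Without noise it also gives a sharp criterion for exact recovery, the counterpart for OMP of the Donoho–Tanner transition for $\ell_1$ minimization.

## 1 INTRODUCTION AND BACKGROUND

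An anytime linear predictor computes features in a learned order and, when interrupted, predicts from those it has. Its quality is a curve: explained variance against budget. Hu, Grubb, Bagnell and Hebert (2016) learn the order by OMP, bound this curve from below, and measure it in experiments. We compute the curve itself.

Formally, $X\in\mathbb R^{n\times p}$ has columns $x_j$ with independent $N(0,1)$ entries, and
$$Y=n^{-1/2}\sum_{j=1}^p b_jx_j+\sigma x_0,$$
where $x_0\sim N(0,I_n)$ is independent noise. We let $p/n\to\gamma>1$. The coefficients $b_j$ are deterministic and uniformly bounded, and their empirical law tends to $\Pi$. We normalize the response by $\sigma^2+\gamma\int b^2d\Pi=1$.

After $k$ steps, OMP (Pati et al., 1993) holds a set $S_k$ and the least-squares residual $r_k$ of $Y$ on those columns. It adds the index $i_k\notin S_k$ that maximizes $|x_j^Tr_k|$. We study the training error $\|r_k\|^2/n$ and
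$$L_k=\sigma^2+\frac1n\sum_{j\notin S_k,\ j\ge1}b_j^2,$$
the population risk of the best linear predictor on $S_k$.

The guarantees of Das and Kempe (2011) and Hu et al. depend on small eigenvalues of the sample covariance. Some such dependence appears unavoidable in the worst case. Under a small-set expansion hypothesis, efficient methods need a budget nearly linear in the restricted condition number (Lin et al., 2026).

On Gaussian designs, the convex alternatives to OMP are understood exactly. Donoho and Tanner (2009) located the recovery transition of $\ell_1$ minimization, and Bayati and Montanari (2012) computed the Lasso risk.

The known results for OMP are coarser. A $k$-sparse vector is recovered from $O(k\ln p)$ samples (Tropp and Gilbert, 2007), or from $O(k\ln(p/k))$ samples if extra steps are allowed (Zhang, 2011). Fletcher and Rangan (2012) obtained the sufficient sample size $2k\ln(p-k)$. They recognized Brownian motion in the correlations of irrelevant features, along a run that selects only true features. Donoho et al. (2012) analyzed a stagewise variant with a fixed number of stages. These last two works are the closest to ours. In our regime OMP takes order $n$ steps, and a positive fraction of them can be mistakes. To our knowledge, no exact description was known.

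Our limit is related to the inverse first-passage problem (Chen et al., 2011) and to particle systems that delete their extreme member (De Masi et al., 2019). Our particles have different types, and the types deleted feed back into the drift. Proving uniqueness despite this feedback is the main difficulty.

**Contributions**

- We give an exact finite-sample Brownian representation of OMP, which also covers cost-weighted and group selection.
- We prove that the anytime curve of OMP has a deterministic limit, characterized by a free boundary problem.
- We derive a sharp criterion for noiseless recovery. For suitable amplitude distributions, OMP succeeds at any sparsity $\kappa n$ with $\kappa<1$.

The limit theorem concerns single features of equal cost. It does not cover Forward Regression or the test error of the fitted coefficients.

## 2 THE GREEDY METHOD AS A PARTICLE SYSTEM

Treat the noise as a feature that cannot be selected, with $b_0=\sigma\sqrt n$. Let $I_k=\{0,\dots,p\}\setminus S_k$, and define
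$$w_k=\frac{\sqrt n\,r_k}{\|r_k\|^2},\qquad \tau_k=\|w_k\|^2=\frac n{\|r_k\|^2},\qquad V_{j,k}=x_j^Tw_k.$$
The *clock* $\tau_k$ is the reciprocal of the training error. Since $Y^Tw_k=\sqrt n$,
$$\sum_{j\in I_k}b_jV_{j,k}=n.\tag{1}$$

**Theorem 2.1.** *Let $i_k$ be chosen by any rule that depends only on the values $V_{j,l}$ with $l\le k$. Let $B_0,\dots,B_p$ be standard Brownian motions and $\chi^2_n,\chi^2_{n-1},\dots$ chi-square variables, all independent. For $k<n$, until the residual vanishes, $(i_k,\tau_k,V_{\cdot,k})$ has the law of the process*
$$\tau_0=\frac n{L_0\chi_n^2},\qquad V_{j,k}=B_j(\tau_k)+b_j\mu_k\ \ (j\in I_k),\qquad \tau_{k+1}=\tau_k+\frac{L_k}{L_{k+1}}\frac{V_{i_k,k}^2}{\chi^2_{n-k-1}},\tag{2}$$
*where $\mu_k$ is the number for which (1) holds.*

*Proof.* We use Gaussian conditioning, as in Bolthausen (2014). Let $H_k$ be the span of $Y$ and the selected columns, and let $\xi_j$ be the projection of $x_j$ onto $H_k^\perp$. Let $P_k$ be the projection of $\mathbb R^{I_k}$ orthogonal to $b_{I_k}$.

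Condition on $Y$, the selected columns, and the projections of all columns onto $H_k$. We claim that, in an orthonormal basis of $H_k^\perp$, the matrix $(\xi_j)_{j\in I_k}$ has $n-k-1$ independent $N(0,P_k)$ rows. For $k=0$ this follows by conditioning each row of $(x_0,\dots,x_p)$ on its inner product with $b$. The same conditioning gives $P_0V_{\cdot,0}\sim N(0,\tau_0P_0)$.

The index $i=i_k$ is determined by the conditioning. Write $b'=b_{I_{k+1}}$. The entries of $\xi_i$ have variance $L_{k+1}/L_k$, and the other columns form the matrix
$$-\xi_i\,b_i\,b'^T/\|b'\|^2+\Xi',$$
where $\Xi'$ is independent of $\xi_i$ and has independent $N(0,P_{k+1})$ rows. Revealing $\xi_i$ and the row of $\Xi'$ in that direction proves the claim for $k+1$.

The vector $w_k$ is the unique vector in $H_k$ that is orthogonal to the selected columns and satisfies $Y^Tw_k=\sqrt n$. Hence
$$w_{k+1}=w_k-V_{i,k}\,\xi_i/\|\xi_i\|^2.$$
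This gives the recursion for $\tau_k$. It also shows that the increment of $V$, projected by $P_{k+1}$, is conditionally $N(0,(\tau_{k+1}-\tau_k)P_{k+1})$. The component along $b'$ is fixed by (1). Process (2) has the same transitions. ∎

Selecting a group $g$ by $\|X_g^Tr\|^2/c(g)$ and adding its columns one at a time is such a rule. This is the criterion of Hu et al. with population whitening.

We also record a crude bound. The squared residual of a fixed set $S$ is its population risk times a $\chi^2_{n-|S|}$ variable. Chi-square tail bounds and a union bound over the $2^p$ sets give, with probability tending to one,
$$L_k\ge c/\tau_k\ \text{ for all }k,\qquad L_k\le C_\eta/\tau_k\ \text{ for }k\le(1-\eta)n.\tag{3}$$
The constants depend only on $\gamma$ and $\eta$.

OMP deletes the particle farthest from zero. This suggests the following limit.

**Definition 2.2.** Let $\mu$ be continuous, and let $h$ be lower semicontinuous with values in $(0,\infty]$, on an interval starting at $1$. For $b\sim\Pi$ and an independent Brownian motion $B$ with $B(0)=0$, put
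$$V(\tau)=B(\tau)+b\mu(\tau),\qquad \zeta=\inf\{\tau\ge1:|V(\tau)|\ge h(\tau)\},$$
$$t(\tau)=\gamma\,\mathbb P(\zeta\le\tau),\qquad L(\tau)=1-\gamma\,\mathbb E[b^2;\zeta\le\tau].$$
We call $(h,\mu)$ a *solution* if $t<1$, $L>0$, and
$$\tau=1+\gamma\,\mathbb E\Big[\frac{V(\zeta)^2}{1-t(\zeta)};\,\zeta\le\tau\Big],\qquad \mu(\tau)=1+\gamma\,\mathbb E\Big[\frac{bV(\zeta)}{L(\zeta)};\,\zeta\le\tau\Big].\tag{4}$$

## 3 THEORETICAL ANALYSIS

The central step is uniqueness. The theorem then follows by a compactness argument, given in Appendix A.3.

**Lemma 3.1 (main).** *Two solutions on the same interval coincide.*

**Theorem 3.2.** *There is a unique solution on $[1,\infty)$. Its function $t$ increases continuously and strictly to a limit $t_\infty\le1$. Let $\tau(s)$ be the inverse function, with $\tau(s)=\infty$ for $s\ge t_\infty$. Then, in probability,*
$$\max_{k\le n}\Big|\frac{\|r_k\|^2}n-\frac1{\tau(k/n)}\Big|\to0.$$
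*For $s<t_\infty$ and every continuous $\psi$, also in probability,*
$$\frac1p\sum_{j\in S_{\lfloor sn\rfloor}}\psi(b_j)\to\mathbb E[\psi(b);\zeta\le\tau(s)],\qquad L_{\lfloor sn\rfloor}\to L(\tau(s)).$$

Thus OMP needs $(t(\tau)+o(1))n$ features to explain a fraction $1-1/\tau$ of the sample variance. The second statement says which features they are. Pure noise, dense signals and sparse signals are all included.

We prepare the proof of Lemma 3.1. Fix two solutions $(h,\mu)$ and $(\tilde h,\tilde\mu)$ on a compact interval $[1,T]$, and a lower bound $h_0>0$ for both barriers. Constants may depend on these data. Dots denote time derivatives and primes denote space derivatives. We may take $\Pi$ symmetric, since (4) is invariant under $(b,B)\mapsto(-b,-B)$.

Let $\rho_b(\tau,x)$ be the density of $V(\tau)$ on $\{\zeta>\tau\}$ for a given $b$, including the reference value $b=0$. Let $\varphi_\tau$ be the $N(0,\tau)$ density, and set
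$$\rho=\int\rho_b\,d\Pi,\qquad \pi_b=\ln\frac{\rho_b}{\rho_0},\qquad m_q=\frac{\int b^qe^{\pi_b}d\Pi}{\int e^{\pi_b}d\Pi}\quad(q=1,2).$$
The $m_q$ are the posterior moments of the type of a surviving particle.

**Lemma 3.3 (Regularity).**

(a) *The barrier is finite and continuous on $(1,T]$, and $h(\tau)^2\sim2\ln\frac1{\tau-1}$ as $\tau\downarrow1$.*

(b) *The ratio $\rho_0/\varphi_\tau$ is even and log-concave in $x$. Also $\rho_b\ge c$ for $|x|\le h_0/2$, $|\pi_b'|\le C$, and $|\pi_b|\le C(1+|x|)$. These facts hold for any continuous barrier above $h_0$ and any Lipschitz $\mu$.*

(c) *Both $\rho$ and $\rho_0$ are continuous and vanish at the barrier. For small $y$ and $\tau\ge1+y^3$, we have $\rho_0(\tau,h(\tau)-y)\ge y^6$.*

(d) *On $(1,T]$,*
$$\dot t=\frac{1-t}{h^2},\qquad \dot L=-\frac{(1-t)\,m_2(\tau,h)}{h^2},\qquad \dot\mu=\frac{(1-t)\,m_1(\tau,h)}{hL}.\tag{5}$$

By (b), $m_q$ is uniformly Lipschitz in $x$. We extend it by its boundary values beyond $\pm h$. Put
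$$\Delta(\tau)=\max_q\sup_x|m_q-\tilde m_q|.$$
The next two lemmas bound the posterior moments and the barrier in terms of each other. All three lemmas are proved in the appendix.

**Lemma 3.4 (Using Log-Concavity).** *If $\epsilon$ is small, $\tau\ge1+\epsilon^3$, and $|h-\tilde h|\le\epsilon$ on $(1,\tau]$, then*
$$\Delta(\tau)\le C\epsilon\ln\frac1\epsilon+\frac C\epsilon\int_1^\tau|\dot\mu-\dot{\tilde\mu}|^2.$$

**Lemma 3.5 (Using Comparison).** *As long as the right side is small,*
$$|h(\tau)-\tilde h(\tau)|\le C\int_1^\tau\big(\Delta+|\dot\mu-\dot{\tilde\mu}|\big).$$

*Proof (of Lemma 3.1).* Let $g=\Delta+|\dot\mu-\dot{\tilde\mu}|$, which is bounded, and put $u=\int_1^\tau g$ and $v=\int_1^\tau g^2$. We work on an initial interval where both are small.

Lemma 3.5 and the first two equations of (5) give
$$|h-\tilde h|+|t-\tilde t|+|L-\tilde L|\le Cu.$$
The third equation then gives $g\le C(\Delta+u)$.

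Set $\Theta=v+u^2\ln(1/u)$. Where $\Theta>0$, write $\ell=\ln(1/\Theta)$. Since $u\le\sqrt\Theta$, we have $\ln(1/u)\ge\ell/2$, and so $u\le\sqrt{2\Theta/\ell}$.

Take $\epsilon=K\sqrt{\Theta/\ell}$, with the constant $K$ large enough that $|h-\tilde h|\le\epsilon$ up to time $\tau$. Because $\Theta\le C(\tau-1)$, we have $\epsilon^3\le\tau-1$ when $\Theta$ is small. Lemma 3.4 now yields $g\le C\sqrt{\Theta\ell}$. The bound on $u$ also gives $u\ln(1/u)\le C\sqrt{\Theta\ell}$. Therefore
$$\dot\Theta\le g^2+2u\ln(1/u)\,g\le C\,\Theta\ln(1/\Theta).$$
Since $\Theta(1)=0$ and $\int_0\frac{dx}{x\ln(1/x)}$ diverges, Osgood's criterion gives $\Theta=0$. The initial interval thus extends to all of $[1,T]$, and the solutions agree. ∎

## 4 THE PHASE TRANSITION FOR EXACT RECOVERY

Without noise, the single number $t_\infty=t_\infty(\gamma,\Pi)$ determines the budget needed to recover the model.

**Theorem 4.1.** *Let $\sigma=0$, and suppose every nonzero $b_j$ has $|b_j|\ge a_0>0$. Let $K_n$ be the first step at which the residual vanishes. Then $K_n/n\to t_\infty$ in probability. Moreover, with probability tending to one:*

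- *if $t_\infty<1$, OMP returns the true coefficient vector;*
- *if $t_\infty=1$, it fails to do so within $(1-\eta)n$ steps, for any fixed $\eta>0$.*

*Proof.* Theorem 3.2 gives $K_n/n\ge t_\infty-o(1)$. As $K_n\le n$, this settles the case $t_\infty=1$.

Otherwise let $\eta=(1-t_\infty)/2$. While $k\le(1-\eta)n$, equations (1) and (3) give
$$1\le|V_{i_k,k}|\,\frac{L_k}{a_0}\le\frac{C_\eta|V_{i_k,k}|}{a_0\tau_k}.$$
Hence $|x_{i_k}^Tr_k|\ge a_0\sqrt n/C_\eta$. With probability tending to one, all columns have squared norm at most $2n$. Each step then lowers $\|r_k\|^2$ by at least $c_1=a_0^2/(2C_\eta^2)$.

For any fixed $T$, Theorem 3.2 gives $\|r_k\|^2\le n/T$ after at most $(t_\infty+o(1))n$ steps. If $T$ is large, the residual vanishes within $\lceil n/(c_1T)\rceil$ further steps, before step $(1-\eta)n$. Letting $T\to\infty$ proves the limit.

At termination, (3) gives $L_k=0$. The selected columns are linearly independent and contain the support, so the fit is exact. ∎

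The $\ell_1$ transition does not depend on the amplitudes, and it occurs strictly below $n$ nonzero coefficients. OMP can go beyond it.

**Corollary 4.2.** *Fix $\gamma>1$ and $0<\kappa<1$. Let $\sigma=0$ and $\Pi(b\ne0)=\kappa/\gamma$. Given $b\ne0$, let $\ln(|b|/a_0)$ be uniform on $[0,\Lambda]$. Then $t_\infty\le\kappa+o(1)$ as $\Lambda\to\infty$. In particular, for a large fixed $\Lambda$, OMP recovers these $\kappa n$-sparse vectors.*

*Proof.* The convergence in Appendix A.3 turns (1) into
$$1=\gamma\,\mathbb E[bV(\tau);\zeta>\tau]\le h(\tau)\,\gamma\,\mathbb E[|b|;\zeta>\tau].$$
The last factor, $\gamma\,\mathbb E[|b|;\zeta>\tau]$, is at most $L/a_0$. Splitting at $|b|=y$ also bounds it by $y/\Lambda+L/y$, and hence by $2\sqrt{L/\Lambda}$. Our normalization forces $a_0\ge e^{-\Lambda}$.

While $t\le(1+\kappa)/2$, equation (3) gives $L\le C/\tau$, with $C$ independent of $\Lambda$. Thus
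$$h(\tau)\ge c\max(\sqrt{\Lambda\tau},\,e^{-\Lambda}\tau).$$
Apply the reflection principle on each interval $[e^j,e^{j+1}]$. A particle with $b=0$ ever reaches this curve with probability at most
$$C\sum_{j\ge0}\exp\big(-c\max(\Lambda,e^{j-2\Lambda})\big)=o(1).$$
So $t\le\kappa+o(1)$ on this range, and $t$ never reaches $(1+\kappa)/2$. ∎

## References

- M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- X. Chen, L. Cheng, J. Chadam, D. Saunders. Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab.*, 2011.
- A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.
- A. De Masi, P. Ferrari, E. Presutti, N. Soprano-Loto. Hydrodynamics of the N-BBM process. In *Stochastic Dynamics Out of Equilibrium*, 2019.
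- D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
- D. Donoho, Y. Tsaig, I. Drori, J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2012.
- A. Fletcher, S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.
- H. Hu, A. Grubb, J. A. Bagnell, M. Hebert. Efficient feature group sequencing for anytime linear prediction. *UAI*, 2016.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Y. Pati, R. Rezaiifar, P. Krishnaprasad. Orthogonal matching pursuit. *Asilomar*, 1993.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
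- J. Tropp, A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.
- T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.

## A Additional Proof Details

We use two classical facts.

- The Gaussian probability of a section of a convex set is log-concave in the parameters of the section (Prékopa, 1973).
- If a ratio of two densities is nondecreasing, it remains so after both are convolved with the same Gaussian (Karlin, 1968).

### A.1 Proof of Lemma 3.3

Since $|V(\zeta)|\ge h_0$, equations (4) show that $\zeta$ has a bounded density and that $t,L,\mu$ are Lipschitz. They also give
$$\mathbb E[V(\zeta)^2;\zeta\in J]\ge c|J|\quad\text{for every interval }J\subset[1,T].\tag{6}$$

**(a)** Paths that oscillate by more than $\ell^{1/3}$ on $[s,s+\ell]$ contribute $o(\ell)$ to (6). For small $\ell$, some other path is therefore absorbed at a time $s'\in(s+\ell/2,s+\ell]$. It follows that $h(s')\le h(s)+\ell^{1/3}$. Iterate with $\ell$ equal to the time remaining until $\tau$, and use lower semicontinuity. This gives
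$$h(\tau)\le h(s)+C(\tau-s)^{1/3}\qquad(s<\tau).\tag{7}$$

For any $\delta>0$, paths with $\sup_{[1,1+\ell]}V^2>(2+\delta)\ln(1/\ell)$ also contribute $o(\ell)$. With (7), this proves finiteness and the upper asymptotic bound. The lower bound follows from
$$\mathbb P\big(|V(1+\ell)|\ge h(1+\ell)\big)\le\mathbb P(\zeta\le1+\ell)\le C\ell.$$

By (7) and lower semicontinuity, $h$ is right-continuous, has left limits, and can only jump downward. A downward jump would absorb an open set of paths at one time. That would give $\zeta$ an atom, so $h$ is continuous.

**(b)** Lower the barrier by $z$, and call the resulting density $\rho_0^z$. The ratio $\rho_0^z(\tau,x)/\varphi_\tau(x)$ is the survival probability of a Brownian bridge. By Prékopa's theorem it is jointly log-concave in $(x,z)$, and it is even in $x$. The lower bound on $\rho_b$ follows by comparison with the constant barrier $h_0$ and the Cameron–Martin formula.

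Choose $M$ so that $M\tau\pm b\mu(\tau)$ are nonnegative and nondecreasing for all relevant $b$. The survivors of $B(\tau)+M\tau$ have density $\rho_0e^{Mx-M^2\tau/2}$. We claim that its ratio to $\rho_b$ is nondecreasing in $x$.

First impose the barrier only on a finite time grid. The ratio is nondecreasing at time $1$. Each step truncates both densities to the same interval, convolves both with a Gaussian, and translates them, the first by at least as much as the second. Truncation and convolution preserve the order. The extra translation preserves it because the densities are log-concave. Refining the grid proves the claim.

Hence $\pi_b'\le M$, and symmetrically $\pi_b'\ge-M$. Finally, $\pi_b(\tau,0)$ is bounded.

**(c)** The strong Markov property gives
$$\rho(\tau,x)=\mathbb E\,\varphi_\tau(x-b\mu(\tau))-\mathbb E\big[\varphi_{\tau-\zeta}(x-B(\zeta)-b\mu(\tau));\zeta<\tau\big].$$
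Times $\zeta>\tau-\delta$ contribute $O(\sqrt\delta)$ uniformly. Thus $\rho$ is continuous, and it vanishes for $|x|\ge h$. By (b), $\rho_0$ also vanishes continuously there.

Let $s=\tau-y^4$. By (a) and (7), on $[s,\tau]$ we have
$$h(\tau)-y/4\le h\le C\sqrt{\ln(1/y)}.$$
By (6), the upper barrier absorbs mass at least $y^{4+o(1)}$ in this interval. Apart from an exponentially small amount, this mass was above $h(\tau)-y/2$ at time $s$.

Now $\rho\le y^{-o(1)}\rho_0$ by (b), and $\rho_0$ decreases in $|x|$. So $\rho_0(s,x)\ge y^5$ for $|x|\le h(\tau)-y/2$. A Brownian path run backward from $(\tau,h(\tau)-y)$ for time $y^4$ stays in this range with probability at least $1/2$. This proves the bound.

**(d)** By (a), $|V(\zeta)|=h(\zeta)$. The functions $m_q$ are continuous inside the barrier and uniformly Lipschitz in $x$, so they are continuous up to it. It suffices to show that
$$\mathbb E[b^q\mid\zeta,V(\zeta)]=m_q(\zeta,V(\zeta)).$$
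For bounded $\psi$, consider
$$\mathbb E\big[(b^q-m_q(s,V(s)))\,\psi(\zeta,V(\zeta));\ s<\zeta\le s+\delta\big].$$
This is zero if the drift is switched off after time $s$, since $b$ and the future path are then independent given survival and $V(s)$. The Cameron–Martin density for this change differs from $1$ by $O(\delta^{1/2})$ in $L^4$. The event has probability $O(\delta)$, so Hölder's inequality bounds the expression by $O(\delta^{5/4})$.

Sum over a grid of mesh $\delta$ and let $\delta\to0$. Differentiating (4) and the definition of $L$ now gives (5). ∎

### A.2 Proof of Lemma 3.4 and Lemma 3.5

*Proof (of Lemma 3.4).* Underlined symbols refer to the barrier $\underline h=\min(h,\tilde h)$ with drift $\mu$. We bound $G=\tilde\pi_b-\underline\pi_b$. The same argument bounds $\pi_b-\underline\pi_b$. On $|x|<\underline h$, define the nonnegative functions
$$Q=-\ln\underline\rho_0,\qquad R=\ln(\tilde\rho_0/\underline\rho_0),\qquad Z=\ln(1+R/\epsilon).$$

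*Step 1: a bound on $R$.* The function $z\mapsto\ln\tilde\rho_0^z(s,0)$ is concave and bounded on $[0,h_0/2]$. Hence $\tilde\rho_0(s,0)\le e^{C\epsilon}\underline\rho_0(s,0)$. Apply the maximum principle for the heat equation on $0<x<\tilde h-\epsilon$ to get
$$\tilde\rho_0(s,x+\epsilon)\le e^{C\epsilon}\underline\rho_0(s,x)\qquad(x\ge0).\tag{8}$$
Indeed, this holds at $s=1$ and at $x=0$, and the left side vanishes on the right boundary. Since $Q$ is even and convex, these inequalities imply
$$R\le C\epsilon+\epsilon|Q'|.\tag{9}$$

*Step 2: a supersolution.* Inside its barrier, $F=\ln\rho_b$ satisfies $\dot F=\frac12F''+\frac12F'^2-b\dot\mu F'$. Let
$$d=\tfrac12(\tilde\pi_b'+\underline\pi_b')-b\dot\mu,\qquad \mathcal K=\partial_s-\tfrac12\partial_x^2+(Q'-d)\partial_x.$$
The function $d$ is bounded by Lemma 3.3(b). Subtracting the equations for the logarithms gives
$$\mathcal KG=R'(\tilde\pi_b'-b\dot{\tilde\mu})+b(\dot{\tilde\mu}-\dot\mu)(Q'-\tilde\pi_b'),$$
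$$\mathcal KQ=\tfrac12Q'^2-dQ',\qquad \mathcal KR=\tfrac12R'^2-dR'.$$
The last equation implies $\mathcal KZ\ge\frac12Z'^2-dZ'$. Therefore
$$\mathcal K(Q+Z)\ge\tfrac14(Q'^2+Z'^2)-C.$$
By (9), $|R'|=(R+\epsilon)|Z'|\le C\epsilon(1+|Q'|)|Z'|$. Hence
$$|\mathcal KG|\le C\epsilon(1+Q'^2+Z'^2)+|\dot\mu-\dot{\tilde\mu}|^2/\epsilon.$$
For large constants $C_1,C_2$, the function
$$\Psi=C_1\epsilon\big(Q+Z+C_2(s-1)\big)+\frac1\epsilon\int_1^s|\dot\mu-\dot{\tilde\mu}|^2$$
thus satisfies $\mathcal K(\Psi\pm G)>0$.

At $s=1$ we have $G=0$. At the barrier $Q\to\infty$. Also $Q\ge x^2/(2T)$, while $|G|\le C(1+|x|)$. A negative infimum of $\Psi\pm G$ would therefore be attained inside the barrier at a time $s>1$. At that point $\mathcal K(\Psi\pm G)\le0$, a contradiction. Thus $|G|\le\Psi$.

*Step 3: evaluation.* For $|x|\le\underline h(\tau)-2\epsilon$, inequality (8) and Lemma 3.3(c) give $R\le Q\le C\ln(1/\epsilon)$. So $Z\le C\ln(1/\epsilon)$ too. This bounds $|\pi_b-\tilde\pi_b|$, and hence $|m_q-\tilde m_q|$, as claimed. The remaining $x$ add $O(\epsilon)$, because $m_q$ and $\tilde m_q$ are Lipschitz and constant beyond their barriers. ∎

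*Proof (of Lemma 3.5).* Following Chen et al. (2011), we work with the tail mass $U(\tau,x)=\int_x^\infty\rho$. Put $a=\dot\mu m_1$. Each side of the barrier absorbs mass at rate $f=(1-t)/(2\gamma h^2)$. Itô's formula gives, in distributions on $x>-h_0$,
$$\dot U-\tfrac12U''=a\rho-f\mathbf 1_{x<h}.\tag{10}$$
The right side is bounded, so $U$ is locally in every parabolic Sobolev space $W^{2,1}_q$ with $q<\infty$. We may therefore compute almost everywhere.

We show that $|h-\tilde h|\le\xi$ for every small positive Lipschitz function $\xi(\tau)$ with
$$\dot\xi\ge C_3\big(\xi+\sup_x|a-\tilde a|\big),\tag{11}$$
where $C_3\ge1$ is a large constant. Solving (11) with equality and letting $\xi(1)\to0$ then proves the lemma.

We may assume $|\ln(h/\tilde h)|\le2\xi/h_0$. This holds near time $1$ by Lemma 3.3(a). The conclusion improves it by a factor of two, so it persists by continuity.

Since $1-t=\exp(-\int h^{-2})$, this assumption gives
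$$|t-\tilde t|\le C\xi/C_3,\qquad \tilde f\ge(1-C_0\xi)f,\tag{12}$$
with $C$ and $C_0$ independent of $C_3$.

For $0\le x<h$, Lemma 3.3(b) gives
$$U/\rho\le\int_0^{h-x}e^{Cy-xy/T-y^2/(2T)}\,dy.$$
This is bounded, and it is small when $x$ is large or $h-x$ is small. Elsewhere $U$ is bounded below by compactness. Thus, on $-h_0/2\le x<h$, we have $\rho\ge cU$, and $\rho/U\to\infty$ uniformly as $U\to0$.

We can therefore choose a small $u_1>0$ and a smooth $\phi$ with the following properties: $0\le\phi'\le1$, $\phi(u)=u$ for $u\le u_1$, $\phi$ is constant beyond $2u_1$, and
$$4C_0\,\phi(U)\le\rho.\tag{13}$$
Define
$$U_\xi(\tau,x)=U(\tau,x-\xi),\qquad \bar U=U_\xi-C_0\xi\,\phi(U_\xi),\qquad \theta=1-C_0\xi\,\phi'(U_\xi)\in[\tfrac12,1].$$
Let $\mathcal A=\partial_\tau-\frac12\partial_x^2+\tilde a\,\partial_x$. Where $U_\xi>0$, with $a$ and $\rho$ evaluated at $x-\xi$, equation (10) gives
$$\mathcal A\bar U+\tilde f=(\tilde f-\theta f)+\theta(a-\tilde a+\dot\xi)\rho-C_0\dot\xi\phi+\tfrac12C_0\xi\phi''\rho^2.$$
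By (12), the first term is nonnegative if $U_\xi\le u_1$. Otherwise it is at least $-C\xi\rho$, because $\rho\ge cu_1$. By (13) and the Lipschitz bound on $a$, the whole expression is at least
$$\rho\big(\dot\xi/4-\sup_x|a-\tilde a|-C\xi\big)\ge0.$$
On $\{U_\xi=0\}$ we have $\mathcal A\bar U=0$ almost everywhere. Since $\mathcal A\tilde U=-\tilde f$ where $\tilde U>0$, the difference $W=\tilde U-\bar U$ satisfies $\mathcal AW\le0$ on $\{W>0\}$.

It remains to check the boundary. Write $J=U_\xi-U$. By (13),
$$J\ge4C_0\xi\,\phi(U)\ge4C_0\xi\,(\phi(U_\xi)-J).$$
For small $\xi$ this gives $\bar U\ge U+J/2$, so $W\le0$ at time $1$. At $x=0$ we have $J\ge c\xi$ and $\tilde U-U=(t-\tilde t)/(2\gamma)$. By (12), $W\le0$ there when $C_3$ is large. Also $\tilde U\to0$ uniformly as $x\to\infty$.

The weak maximum principle gives $W\le0$ on $x\ge0$. Thus $\tilde h\le h+\xi$. Exchanging the two solutions completes the proof. ∎

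### A.3 Proof of Main Theorem

Work in model (2), fix $T$, and stop when the clock exceeds $T$. The estimates below hold with probability tending to one.

**Compactness.** The empirical law of the pairs $(b_j,B_j|_{[0,T+1]})$, $j\ge1$, tends to the product of $\Pi$ and Wiener measure. The empirical fourth moment of $\sup|B_j|$ is bounded, and $\max_j\sup|B_j|^2=O(\ln n)$.

By (3), $L_k$ is bounded below. Solving (1) then shows that $\mu_k$ is bounded.

Put $h_0=(1-1/\gamma)/4$. For $\tau\ge1/2$, the variable $B(\tau)+b\mu$ has density at most $1$. So, uniformly over the compact range of $(\tau,\mu)$, fewer than $p-n$ particles lie in $[-h_0,h_0]$. Hence $|V_{i_k,k}|\ge h_0$.

Uniformly for $k\le n-\sqrt n$, we have $\chi^2_{n-k-1}=(1+o(1))(n-k)$. Thus the process stops before step $(1-c)n$, and its clock increments are $o(1)$.

Subtracting consecutive instances of (1) gives
$$nL_{k+1}(\mu_{k+1}-\mu_k)=b_{i_k}V_{i_k,k}-\sum_{j\in I_{k+1}}b_j\big(B_j(\tau_{k+1})-B_j(\tau_k)\big).$$
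The last terms contribute to $\mu$ a martingale whose predictable quadratic variation is $\sum_k(\tau_{k+1}-\tau_k)/(nL_{k+1})=O(1/n)$. Since $\tau_0,\mu_0\to1$, uniformly in $k$,
$$\tau_k=1+\sum_{l<k}\frac{V_{i_l,l}^2}{n-l}+o(1),\qquad \mu_k=1+\sum_{l<k}\frac{b_{i_l}V_{i_l,l}}{nL_l}+o(1).\tag{14}$$
As $|V_{i_l,l}|\ge h_0$, the quantities $k/n$, $L_k$ and $\mu_k$ are uniformly Lipschitz functions of $\tau_k$, up to $o(1)$.

Let $\zeta_j$ be the clock value at which $j$ is selected, capped at $T$. The empirical laws of $(b_j,B_j,\zeta_j)$ are tight, jointly with these three functions. Take a subsequence and, by Skorokhod's representation, assume almost sure convergence.

Fix a realization of the limit, with law $\nu$ and Lipschitz functions $t,L,\mu$. Under $\nu$, the time $\zeta$ has no atoms below $T$. Uniform integrability and (14) show that (4) holds for $\tau<T$.

**The barrier.** OMP selects the largest surviving particle. By the portmanteau theorem, the open event
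$$\{\zeta<\zeta^*,\ |V(\zeta)|<|V^*(\zeta)|\}$$
is null under $\nu\otimes\nu$, where stars denote the second copy. It therefore contains no pair of support points. Define
$$h(\tau)=\sup\{|V^*(\tau)|:(b^*,B^*,\zeta^*)\in\operatorname{supp}\nu,\ \zeta^*>\tau\}.$$
This is lower semicontinuous. It is at least $h_0$, because $\nu(\zeta>\tau)>2h_0$. Every support point has $|V|\le h$ before $\zeta$, and $|V(\zeta)|\ge h(\zeta)$ if $\zeta<T$. With $M_\tau=\max_{[1,\tau]}(|V|-h)$, it follows that
$$\{M_\tau>0\}\subset\{\zeta\le\tau\}\subset\{M_\tau\ge0\}.$$
Given $b$, the function $z\mapsto\mathbb P(M_\tau\le z)$ is log-concave and positive for $z>-h_0$. It is therefore continuous at $0$, and the three events agree almost surely. So $\zeta$ is the hitting time of $h$, capped at $T$, and $(h,\mu)$ is a solution on $[1,T)$.

**Convergence.** By Lemma 3.1, every subsequential limit is the same deterministic solution. This gives convergence in probability. The solutions for different $T$ agree, which gives existence on $[1,\infty)$.

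By (5), $t$ is strictly increasing, so $\tau_{\lfloor sn\rfloor}\to\tau(s)$. The training errors are monotone in $k$ and the limit $1/\tau(s)$ is continuous, so their convergence is uniform. The statements about the selected set follow from the convergence to $\nu$. ∎
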